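# NECESSARY AND SUFFICIENT CONDITIONS ON THE KERNEL FOR WEAK AND STRONG UNIVERSAL CONSISTENCY IN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m_n$ be the Nadaraya–Watson estimate of $m(x)=E\{Y|X=x\}$, with a nonnegative kernel $k$ on $\mathbb R^d$ and bandwidths satisfying $h_n\to0$, $nh_n^d\to\infty$. For each $p\ge1$ we determine the kernels for which $\int|m_n-m|^p\,d\mu\to0$ in mean whenever $E|Y|^p<\infty$. For each $p>1$ we also determine those for which the convergence is almost sure for every such bandwidth sequence. The criteria are inequalities on finite sets of points, and for $p>1$ they do not depend on $p$. They are necessary for all Borel kernels. They are sufficient within a class that contains every kernel of bounded support and every continuous integrable kernel. An application to discrimination is included.

## 1. Introduction and summary

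Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent random elements of $\mathbb R^d\times\mathbb R$ with a common distribution, and let $\mu$ be the law of $X$. The estimate of Nadaraya (1964) and Watson (1964) for $m(x)=E\{Y|X=x\}$ is

$$m_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,\qquad W_{ni}(x)=\frac{k((X_i-x)/h_n)}{D_n(x)},\qquad D_n(x)=\sum_{j=1}^nk((X_j-x)/h_n).\tag{1}$$

Here $0/0=0$, the kernel $k:\mathbb R^d\to[0,\infty)$ is a Borel function, and the positive numbers $h_n$ satisfy

$$h_n\to0,\qquad nh_n^d\to\infty.\tag{2}$$

The error is measured by

$$I_{np}=\int|m_n-m|^p\,d\mu,\qquad J_{np}=EI_{np}.$$

Devroye and Wagner (1980) proved that $J_{np}\to0$ whenever $E|Y|^p<\infty$, $p\ge1$, provided that

$$k\text{ is bounded, has bounded support, and is bounded away from }0\text{ near the origin.}\tag{3}$$

See also Spiegelman and Sacks (1980). Unbounded supports were admitted by Greblicki, Krzyżak and Pawlak (1984) for pointwise convergence, and by Devroye and Krzyżak (1989) for almost sure convergence of $I_{n1}$ with bounded $Y$. Both papers keep the upper and lower bounds in (3). Almost sure convergence of $I_{n2}$ under $EY^2<\infty$ alone has been obtained for bandwidths that change rarely (Györfi, Kohler, Krzyżak and Walk (2002), Chapter 23) and for smooth kernels with regular bandwidths (Walk (2005)). Extensions are given by Hansmann, Kohler and Walk (2019).

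In these works the conditions on $k$ are sufficient ones. We give conditions that are also necessary. In what follows the points $u_i\in\mathbb R^d$ need not be distinct.

**(A)** *There are $N\ge2$ and $\varepsilon\in(0,1]$ such that, for any $u_1,\dots,u_N$,*
$$k(u_i-u_j)\ge\varepsilon k(u_i)\quad\text{for some }i\ne j.$$

**(B)** *There are $N\ge2$ and $\varepsilon\in(0,1]$ such that, for any $u_1,\dots,u_N$ and any $r_1,\dots,r_N>0$,*
$$k((u_i-u_j)/r_i)\ge\varepsilon k(u_i/r_i)\quad\text{for some }i\ne j.$$

With the supremum taken over all finite families of points, put

$$\Gamma_p=\sup\sum_i\left(\frac{k(u_i)}{k(u_i)+\sum_{j\ne i}k(u_i-u_j)}\right)^p.$$

Clearly (B) implies (A). So does $\Gamma_p<\infty$: if (A) fails for $N$ and $\varepsilon=1/N$, then $\Gamma_p\ge N2^{-p}$.

Some decay must be assumed, as the kernel $k\equiv1$ shows. For $a\in\mathbb Z^d$ let $\bar k(a)$ be the supremum of $k$ on $a+[-1,1]^d$. We say that $k$ satisfies (4) if **at least one** of the following holds:

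$$\tau(R):=\sum_{a\in\mathbb Z^d,\ R\le\|a\|<2R}\bar k(a)\to0\quad\text{as }R\to\infty;\tag{4a}$$

$$k\text{ is integrable, and is lower semicontinuous outside some ball.}\tag{4b}$$

Condition (4a) holds for every kernel of bounded support, for every kernel that is $o(\|u\|^{-d})$, and for the regular kernels of Devroye and Krzyżak.

**THEOREM 1.** *Let $k$ satisfy (4), let $1<p<\infty$, and fix any sequence satisfying (2). Then $J_{np}\to0$ for all distributions with $E|Y|^p<\infty$ if and only if $\int k>0$ and* (A) *holds. For $p=1$ the same is true with $\Gamma_1<\infty$ in place of* (A).

**THEOREM 2.** *Let $k$ satisfy (4) and let $1<p<\infty$. Then $I_{np}\to0$ almost surely, for all distributions with $E|Y|^p<\infty$ and all sequences satisfying (2), if and only if $\int k>0$ and* (B) *holds. These conditions remain necessary if only nonincreasing sequences are admitted.*

Neither necessity assertion uses (4). Theorem 1 contains the theorem of Devroye and Wagner. Section 3 verifies this and the entries below, in which "yes" and "no" refer to universal consistency in the sense of the two theorems.

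| Kernel | In mean, $p>1$ | Almost surely, $p>1$ |
|---|---|---|
| Window, Gaussian, radial Student, radial or product Epanechnikov | yes | yes |
| Indicator of $[0,1]$, $d=1$ | yes | yes |
| Indicator of a half ball, $d\ge2$ | yes | no |
| Indicator of $[-3,-2]\cup[-1,1]\cup[2,3]$, which satisfies (3) | yes | no |
| Indicator of $[0,1]^2$; product Cauchy kernel, $d=2$ | no | no |

The indicator of $[0,1]$ fails for $p=1$ and violates the domination condition of Stone (1977), so Theorem 1 cannot be deduced from Stone's theorem. We do not characterize almost sure convergence for $p=1$, or for one prescribed bandwidth sequence.

The conditions and proofs have several antecedents. Conditions (A) and (B) are weighted relatives of Stone's cone lemma. They are also related to the equal-radius and general Besicovitch intersection properties, by which Aldaz (2018, 2019) characterized uniform bounds for averaging and maximal operators over metric balls. For nearest neighbor estimates, Györfi, Pestov, Walk and Weiss (2026) relax Stone's condition at the price of higher moments of $Y$. Our passage from leave-one-out sums to almost sure bounds adapts the forward and backward martingale argument that Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023) used for bounded losses.

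## 2. Development

The central step is the deterministic inequality of Lemma 2. It rests on a known greedy argument; see Spiro (2024) and Ai, Liu and Peng (2024). A set of vertices is *independent* if no arc joins two of them.

**LEMMA 1.** *A finite directed graph without loops, with vertex set $V$ and out-degrees $d^+(i)$, has an independent set $S$ such that $|V|\le\sum_{i\in S}(1+2d^+(i))$.*

**Proof of Lemma 1.** Some vertex $i$ has in-degree at most its out-degree. Put it in $S$, and delete it together with all its in- and out-neighbors. This removes at most $1+2d^+(i)$ vertices. Repeat in the remaining graph, where out-degrees can only be smaller. ∎

**LEMMA 2.** *Let $x_1,\dots,x_q,z_1,\dots,z_s\in\mathbb R^d$ and $y_1,\dots,y_s\ge0$. For $i\le q$ let $r_i>0$, $G_i\subseteq\{1,\dots,s\}$, $K_i(w)=k((w-x_i)/r_i)$ and*

$$t_i=\frac{\sum_{l\in G_i}y_lK_i(z_l)}{\sum_{l\in G_i}K_i(z_l)+\sum_{j\ne i}K_i(x_j)}.$$

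*Suppose that* (B) *holds, or that* (A) *holds and the $r_i$ are equal. Then, for $1<p<\infty$,*

$$\sum_it_i^p\le C_p\sum_ly_l^p,\qquad C_p=\frac{2^{p+1}pN}{(p-1)\varepsilon}.$$

**Proof of Lemma 2.** Fix $\lambda>0$ and let $V=\{i:t_i>\lambda\}$. For $\theta>0$ define

$$f_i(\theta)=\sum_{l\in G_i}y_l\mathbf 1[K_i(z_l)>\theta],\qquad a_i(\theta)=\#\{l\in G_i:K_i(z_l)>\theta\},$$
$$d_i(\theta)=\#\{j\ne i:K_i(x_j)>\varepsilon\theta\}.$$

The numerator of $t_i$ is $\int_0^\infty f_i$, and its denominator is $\int_0^\infty(a_i+\varepsilon d_i)$. Hence for each $i\in V$ there is $\theta_i>0$ at which $f_i>\lambda(a_i+\varepsilon d_i)$. There $f_i>0$, so $a_i\ge1$, and

$$f_i(\theta_i)>\tfrac12\lambda\varepsilon\,(1+2d_i(\theta_i)).\tag{5}$$

For distinct $i,j\in V$ draw an arc $i\to j$ when $K_i(x_j)>\varepsilon\theta_i$, and take $S$ from Lemma 1.

For fixed $l$, fewer than $N$ indices $i\in S$ satisfy $K_i(z_l)>\theta_i$. Otherwise (B) applied to $u_i=z_l-x_i$, or (A) applied to $(z_l-x_i)/r_1$, would give distinct $i,j\in S$ with $K_i(x_j)\ge\varepsilon K_i(z_l)>\varepsilon\theta_i$. This contradicts independence. Therefore $\sum_{i\in S}f_i(\theta_i)\le N\sum_ly_l$, and Lemma 1 and (5) give

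$$\#\{i:t_i>\lambda\}\le\frac{2N}{\varepsilon\lambda}\sum_ly_l.\tag{6}$$

The terms with $y_l\le\lambda/2$ contribute at most $\lambda/2$ to any $t_i$. Replace these $y_l$ by zero and apply (6) at level $\lambda/2$:

$$\#\{i:t_i>\lambda\}\le\frac{4N}{\varepsilon\lambda}\sum_ly_l\mathbf 1[y_l>\lambda/2].$$

As in the Marcinkiewicz interpolation theorem, multiply by $p\lambda^{p-1}$ and integrate over $\lambda>0$. ∎

**COROLLARY.** *If $p>1$ and* (A) *holds, or if $p=1$ and $\Gamma_1<\infty$, there is $c_p<\infty$, depending only on $k$ and $p$, such that*

$$E\Big(\sum_iW_{ni}(X)|Y_i|\Big)^p\le c_pE|Y|^p.\tag{7}$$

**Proof.** Put $(X_0,Y_0)=(X,Y)$. For $0\le i\le n$ take $x_i=z_i=X_i$, $y_i=|Y_i|$, $r_i=h_n$ and $G_i=\{0,\dots,n\}\setminus\{i\}$. The $t_i$ are identically distributed, and $2t_0$ is the sum in (7). For $p>1$, Lemma 2 gives (7) with $c_p=2^pC_p$.

For $p=1$, the coefficient of $y_l$ in $\sum_i2t_i$ is the sum defining $\Gamma_1$ for the points $u_i=(X_l-X_i)/h_n$, $i\ne l$. So $c_1=\Gamma_1$ works. ∎

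Under (B) there is an almost sure version, with no condition on the bandwidths.

**LEMMA 3.** *If* (B) *holds, $p>1$ and $E|Y|^p<\infty$, then for every positive sequence $\{h_n\}$,*

$$\limsup_n\int\Big(\sum_iW_{ni}(x)|Y_i|\Big)^p\mu(dx)\le2^{p+2}C_pE|Y|^p\quad\text{a.s.}$$

**Proof of Lemma 3.** We may assume $Y\ge0$. Let $q$ run through the powers of 2, and treat all $n$ with $4q\le n<8q$ together. Put $\tilde Y_l=Y_l\mathbf 1[Y_l^p\le q]$ and $v_q=E\tilde Y_1^{2p}$. Summing geometric series gives

$$\sum_qqP\{Y^p>q\}\le2EY^p,\qquad\sum_qv_q/q\le2EY^p.\tag{8}$$

By the first inequality, almost surely $\tilde Y_l=Y_l$ for all $l\le8q$ once $q$ is large.

We bound the contribution of the odd indices. Let $O_n$ be the set of odd integers in $[1,n]$, and put $X_j'=X_{2j}$. Write $[r]=\{1,\dots,r\}$. For $S\subseteq[2q]$ define

$$T_S(x)=\max_{4q\le n<8q}\frac{\sum_{l\in O_n}\tilde Y_lk((X_l-x)/h_n)}{\sum_{l\in O_n}k((X_l-x)/h_n)+\sum_{j\in S}k((X'_j-x)/h_n)}.$$

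Each denominator is at most $D_n(x)$. Thus

$$\sum_{l\in O_n}W_{nl}(x)\tilde Y_l\le T_S(x)\qquad(4q\le n<8q,\ S\subseteq[2q]).\tag{9}$$

For $q<r\le2q$ let

$$\xi_r=T_{[r-1]}(X_r')^p,\qquad F_r=\int T_{[r-1]}^p\,d\mu,\qquad\Lambda_r=\frac1r\sum_{j=1}^rT_{[r]\setminus\{j\}}(X_j')^p.$$

Apply Lemma 2 with $x_j=X_j'$ for $j\le r$, and with $z_l=X_l$, $y_l=\tilde Y_l$ for $l\in O_{8q}$. Take $r_j=h_{n(j)}$ and $G_j=O_{n(j)}$, where $n(j)$ attains the maximum in $T_{[r]\setminus\{j\}}(X'_j)$. The exponent $p$ gives the first of the following bounds. The exponent $2p$ and exchangeability give the second:

$$\Lambda_r\le\frac{C_p}{q}\sum_{l\in O_{8q}}Y_l^p,\qquad E\xi_r^2\le4C_{2p}v_q.\tag{10}$$

Given the odd-indexed pairs and $X_1',\dots,X'_{r-1}$, the conditional mean of $\xi_r$ is $F_r$. So the variables $\xi_r-F_r$ are martingale differences.

Next, let $\mathcal G_r$ be generated by the odd-indexed pairs, the unordered sample $X_1',\dots,X_r'$, and $X'_{r+1},\dots,X'_{2q}$. Then $\mathcal G_r\subseteq\mathcal G_{r-1}$, the variable $\xi_r$ is $\mathcal G_{r-1}$-measurable, and $E\{\xi_r|\mathcal G_r\}=\Lambda_r$. So the variables $\xi_r-\Lambda_r$ are reverse martingale differences.

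Each of these two families is orthogonal, with second moments at most $4C_{2p}v_q$. Consequently

$$\Delta_q=\frac1q\sum_{r=q+1}^{2q}(F_r-\Lambda_r)\qquad\text{satisfies}\qquad E\Delta_q^2\le16C_{2p}\frac{v_q}{q}.$$

By (8), $\Delta_q\to0$ almost surely. From (9), (10) and the strong law of large numbers,

$$\max_{4q\le n<8q}\int\Big(\sum_{l\in O_n}W_{nl}\tilde Y_l\Big)^pd\mu\le\frac1q\sum_{r=q+1}^{2q}F_r\le\Delta_q+\frac{C_p}q\sum_{l\in O_{8q}}Y_l^p\to4C_pEY^p\quad\text{a.s.}$$

The even indices are treated in the same way, with $X_j'=X_{2j-1}$. The inequality $(a+b)^p\le2^{p-1}(a^p+b^p)$ combines the two parts. ∎

The next lemma replaces both bounds on $k$ in (3). Let $Q_n(x)$ be the cube of the partition $\{h_n(a+[0,1)^d):a\in\mathbb Z^d\}$ that contains $x$. Note that $\mu(Q_n(x))>0$ for $\mu$-almost all $x$.

**LEMMA 4.** *Assume* (A), *$\int k>0$ and (2). Then $k$ is bounded, and there is $c<\infty$ such that, for all $t,\eta\ge0$,*

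$$\limsup_nP\{D_n(X)\le t+\eta n\mu(Q_n(X))\}\le c\eta.$$

**Proof of Lemma 4.** Taking all $u_i$ equal in (A) gives $k\le k(0)/\varepsilon$.

Choose $\alpha>0$ and a bounded set $H$ of positive Lebesgue measure on which $k\ge\alpha$. Let $Z$ be uniform on a ball containing $H+[0,1]^d$. Then $P\{Z-v\in H\}$ has the same value $\pi>0$ for all $v\in[0,1]^d$. Fix an integer $M\ge N/\pi$. For any $v_1,\dots,v_M\in[0,1]^d$, averaging shows that some $z$ has $k(z-v_i)\ge\alpha$ for at least $N$ indices. By (A),

$$k(v_j-v_i)\ge\beta:=\varepsilon\alpha\quad\text{for some }i\ne j.\tag{11}$$

Put $X_0=X$, fix a cube $Q$ of the partition, and let $b=t+\eta n\mu(Q)$. Let $V$ consist of those $i\in\{0,\dots,n\}$ for which $X_i\in Q$ and $\sum_{j\ne i}k((X_j-X_i)/h_n)\le b$. Draw an arc $i\to j$ in $V$ when $i\ne j$ and $k((X_j-X_i)/h_n)\ge\beta$. Out-degrees are at most $b/\beta$, and by (11) independent sets have fewer than $M$ elements. Lemma 1 and exchangeability give

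$$P\{X\in Q,\ D_n(X)\le b\}=\frac{E|V|}{n+1}\le\frac{M(1+2t/\beta)}{n+1}+\frac{2M\eta}\beta\mu(Q).$$

Sum over the $O(h_n^{-d})=o(n)$ cubes that meet a fixed ball, and then let the ball increase to $\mathbb R^d$. This proves the lemma with $c=2M/\beta$. ∎

**LEMMA 5.** *Under* (A), *condition* (4b) *implies* (4a).

**Proof of Lemma 5.** It is enough to find an integer $l$ such that

$$k(u)\le l\int_{\|w\|\le l}k(u-w)\,dw\qquad\text{whenever }\|u\|\ge l.\tag{12}$$

Indeed, for large $\|a\|$, the number $\bar k(a)$ is then at most $l$ times the integral of $k$ over the ball of radius $l+\sqrt d$ about $a$. These integrals are summable over $a\in\mathbb Z^d$.

Suppose that for every $l$ some point $v_l$, with $\|v_l\|\ge l$, violates (12). Then $k(v_l)>0$. We choose large integers $l_1<\dots<l_N$ in succession. By lower semicontinuity there is a ball $B_i$ about $v_{l_i}$, of radius at most 1, on which $k>k(v_{l_i})/2$. Let the $U_i$ be independent and uniform on the $B_i$.

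For $i<j$, the vector $U_j-U_i$ has density at most $1/|B_i|$ and lies within $\rho_i=\|v_{l_i}\|+2$ of $v_{l_j}$. If $l_j\ge\rho_i$, it follows that

$$Ek(U_j-U_i)\le\frac{k(v_{l_j})}{l_j|B_i|},\qquad Ek(U_i-U_j)\le\frac1{|B_i|}\int_{\|u\|\ge l_j-\rho_i}k(u)\,du.$$

Neither bound involves the radius of $B_j$. Taking each $l_j$ large enough therefore gives $Ek(U_i-U_j)\le\varepsilon k(v_{l_i})/(2N^2)$ for all ordered pairs $i\ne j$. By Markov's inequality, each event $\{k(U_i-U_j)\ge\varepsilon k(U_i)\}$ has probability at most $N^{-2}$. With positive probability none of them occurs, contrary to (A). ∎

The following is a variant of the covering lemmas of Devroye and Wagner (1980) and Devroye and Krzyżak (1989).

**LEMMA 6.** *Let $k$ be bounded, and assume* (4a) *and (2). For every ball $K$ and every $\delta>0$,*

$$\sup_y\int_K\frac{k((y-x)/h_n)\mathbf 1[\|y-x\|>\delta]}{\mu(Q_n(x))}\,\mu(dx)\to0,\tag{13}$$

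$$\sup_y\int_K\frac{k((y-x)/h_n)}{\mu(Q_n(x))}\,\mu(dx)=O(\log n).\tag{14}$$

**Proof of Lemma 6.** Let $h=h_n\le1$, and let $y$ lie in the cube with index $a_0$. The cube with index $a$ contributes at most $\bar k(a_0-a)$ to either integral. For the cubes that meet $K$, the vectors $a_0-a$ are distinct and form a set of diameter at most $L/h$, where $L=\operatorname{diam}K+\sqrt d$.

In (13), for small $h$, the least norm $R$ of a contributing vector is at least $\delta/(2h)$. All contributing norms then lie in $[R,(1+2L/\delta)R]$. The integral is thus at most a fixed multiple of $\sup_{R\ge\delta/(2h)}\tau(R)$, which tends to zero.

In (14), the nonzero contributing vectors lie in at most $1+\log_2(1+L/h)$ shells $\{R\le\|a\|<2R\}$. Since $\tau$ is bounded and $\log(1/h_n)=O(\log n)$, (14) follows. ∎

**Proof of sufficiency in Theorem 1.** In both cases (A) holds, so (7) and Lemmas 4–6 are available. Lemma 4 with $\eta=0$ shows that $D_n(X)\to\infty$ in probability. As $k$ is bounded,

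$$P\Big\{\sum_iW_{ni}(X)=1\Big\}\to1,\qquad E\max_iW_{ni}(X)\to0.\tag{15}$$

For $\delta>0$ let $R_n=\sum_iW_{ni}(X)\mathbf 1[\|X_i-X\|>\delta]$. If $\sigma_n$ denotes the supremum in (13), then

$$ER_n\le\mu(K^c)+P\{D_n(X)\le\eta n\mu(Q_n(X))\}+\sigma_n/\eta.$$

Let $n\to\infty$, then $\eta\downarrow0$ and $K\uparrow\mathbb R^d$. This shows that $ER_n\to0$.

The rest is the approximation argument of Stone (1977). Suppose first that $Y$ is bounded, and let $g$ be continuous with compact support. Writing $W_{ni}$ for $W_{ni}(X)$, we have

$$m_n(X)-m(X)=\sum_iW_{ni}(Y_i-m(X_i))+\Big[\sum_iW_{ni}g(X_i)-g(X)\Big]+\sum_iW_{ni}(m-g)(X_i)+(g-m)(X).$$

The first two terms are uniformly bounded. The first has second moment $O(E\max_iW_{ni})$. The second tends to zero in probability by (15), $ER_n\to0$ and uniform continuity. Hence both tend to zero in $L_p$. By (7), the last two terms together have $L_p$ norm at most $(c_p^{1/p}+1)\|m-g\|_{L_p(\mu)}$, which can be made arbitrarily small.

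For general $Y$, split off $Y''=Y\mathbf 1[|Y|>L]$. The bounded case, (7) and Jensen's inequality give

$$\limsup_nJ_{np}^{1/p}\le(c_p^{1/p}+1)(E|Y''|^p)^{1/p}.$$

The right side tends to zero as $L\to\infty$. ∎

**LEMMA 7.** *Assume* (A), *$\int k>0$, (2) and (4). If $Y$ is bounded, then $I_{np}\to0$ almost surely for every $p\ge1$.*

**Proof of Lemma 7.** It suffices to consider $|Y|\le1$ and $p=1$. Fix $\eta>0$ and a ball $K$. Put

$$b_n(x)=\eta n\mu(Q_n(x)),\qquad s_n=\frac{b_n}{D_n+b_n},\qquad\tilde m_n=(1-s_n)m_n,$$
$$\Psi_n=\int_K(|\tilde m_n-m|+s_n)\,d\mu.$$

Since $|m_n-\tilde m_n|\le s_n$, we have $I_{n1}\le\Psi_n+2\mu(K^c)$ and

$$E\Psi_n\le J_{n1}+2Es_n(X)\le J_{n1}+2\sqrt\eta+2P\{D_n(X)\le\sqrt\eta\,n\mu(Q_n(X))\}.$$

We have just proved that $J_{n1}\le J_{n2}^{1/2}\to0$. Lemma 4 therefore gives $\limsup E\Psi_n\le2(1+c)\sqrt\eta$.

The function $\tilde m_n$ is the estimate (1) with $b_n$ added to its denominator. Deleting the $i$th observation, with $b_n$ fixed, changes $\tilde m_n(x)$ by at most $2k((X_i-x)/h_n)/b_n(x)$, and changes $s_n(x)$ by at most half of this bound. By (14), replacing one observation changes $\Psi_n$ by at most a constant $\gamma_n=O(n^{-1}\log n)$. The bounded difference inequality of McDiarmid (1989) gives

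$$P\{\Psi_n>E\Psi_n+t\}\le\exp(-2t^2/(n\gamma_n^2)),$$

which is summable for each $t>0$. Thus $\limsup I_{n1}\le2(1+c)\sqrt\eta+2\mu(K^c)$ almost surely. Let $\eta\downarrow0$ and $K\uparrow\mathbb R^d$ along sequences. ∎

**Proof of sufficiency in Theorem 2.** We use the usual truncation (Györfi et al. (2002), Chapter 23). With $Y''=Y\mathbf 1[|Y|>L]$, apply Lemma 7 to $Y-Y''$ and Lemma 3 to $Y''$. Almost surely,

$$\limsup_nI_{np}^{1/p}\le\big((2^{p+2}C_p)^{1/p}+1\big)(E|Y''|^p)^{1/p}.$$

Let $L\to\infty$ through the integers. ∎

We turn to necessity. For the rest of this section $k$ is an arbitrary Borel kernel.

**LEMMA 8.** *Suppose that, for one sequence $h_n\to0$, we have $I_{np}\to0$ in probability whenever $Y$ is bounded. Then $\int k>0$. Moreover, given $\zeta>0$ and finitely many pairs $(w,r)\in\mathbb R^d\times(0,\infty)$, there is a point $z$ such that $k((w+z)/r)<\zeta$ and $k((w-z)/r)<\zeta$ for all these pairs.*

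**Proof of Lemma 8.** Take $Y\equiv1$. A normal $X$ shows that $\int k>0$, and a constant $X$ shows that $k(0)>0$.

Next let $X$ be uniform on $\{0,v\}$, where $v\ne0$, and let $Y=\mathbf 1[X=v]$. If $\nu_n$ of the first $n$ observations equal $v$, then

$$m_n(0)=\frac{\nu_nk(v/h_n)}{\nu_nk(v/h_n)+(n-\nu_n)k(0)}.$$

Since $\nu_n/n\to1/2$, consistency forces $k(v/h_n)\to0$.

Now let $Z$ be standard normal. The law of $(h_nw\pm Z)/r$ converges in total variation to that of $Z/r$, and $k(Z/(rh_n))\to0$ almost surely. Hence $k((w\pm Z/h_n)/r)\to0$ in probability. For large $n$, some value of $Z/h_n$ serves as $z$. ∎

Both necessity proofs use the following construction. For each $s\ge1$ suppose that we are given a *block*, consisting of:

- vectors $u_1,\dots,u_N$ and scales $r_1,\dots,r_N$ with $\kappa_i=k(u_i/r_i)>0$;
- a number $t\ge1$;
- an integer $n_s\ge2^{s+1}(1+Nt)$.

All of these may depend on $s$. Block $s$ has a *center* $z_s$, with probability $1/n_s$ and response $y_s=(2^{-s}n_s)^{1/p}$. It also has $N$ *satellites* $x_i=z_s-u_i$, each with probability $t/n_s$ and response 0. These probabilities total at most $1/2$ over all blocks. The remainder goes to one more site, at the origin, with response 0.

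The pair $(X,Y)$ is the location and response of a random site. Sites are regarded as different even if their locations coincide. Then $Y\ge0$ and $EY^p=1$, so that $\int m^p\,d\mu\le1$.

By Lemma 8 we can choose $z_1,z_2,\dots$ in succession so that, for every $s$,

$$k((w-x_i)/r_i)\le\frac{\kappa_i}{2n_s}\quad\text{for each satellite }x_i\text{ of block }s\text{ and each site }w\text{ outside block }s.\tag{16}$$

Indeed, each new block must meet only finitely many such requirements, in both directions, against the sites already placed. In a sample of size at most $2n_s$, with bandwidth $r_i$, the observations from outside the block thus add at most $\kappa_i$ to the denominator at $x_i$.

**Proof of necessity in Theorem 1.** Assume the stated convergence for some $p\ge1$. Lemma 8 applies, and it suffices to prove that $\Gamma_p<\infty$. Suppose not. For each $s$ choose $v_1,\dots,v_N$ with

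$$\sum_iw_i^p\ge4^s,\qquad w_i=\frac{k(v_i)}{k(v_i)+\sum_{j\ne i}k(v_i-v_j)}.$$

Discarding the points with $k(v_i)=0$ does not decrease the sum, so assume there are none. Use the construction with $t=1$, $n=n_s\ge2^{s+1}(1+N)$, $r_i=h_n$ and $u_i=h_nv_i$.

Let $E_i$ be the event that, among the first $n$ observations, the center of block $s$ occurs exactly once and its $i$th satellite does not occur. Then $P(E_i)=(1-2/n)^{n-1}\ge1/16$. Given $E_i$, every other satellite of the block has expected count $(n-1)/(n-2)\le2$. By (16),

$$E\{D_n(x_i)|E_i\}\le2k(v_i)+2\sum_{j\ne i}k(v_i-v_j).$$

On $E_i$ the numerator of $m_n(x_i)$ is at least $y_sk(v_i)$. Jensen's inequality gives $E\{m_n(x_i)^p|E_i\}\ge(y_sw_i/2)^p$. Hence

$$E\int m_n^p\,d\mu\ge\frac{y_s^p}{16\cdot2^pn}\sum_iw_i^p\ge2^{s-p-4}.$$

So $J_{np}\to\infty$ along $n=n_s$, a contradiction. ∎

**Proof of necessity in Theorem 2.** Assume the stated convergence for all nonincreasing sequences satisfying (2). Again Lemma 8 applies. Suppose that (B) fails. For block $s$ put

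$$t=4^s,\qquad N=10\cdot16^t,\qquad\varepsilon=1/(20Nt).$$

There are $u_i$ and $r_i$, $1\le i\le N$, such that

$$k((u_i-u_j)/r_i)<\varepsilon\kappa_i\quad\text{for all }i\ne j,\tag{17}$$

where $\kappa_i=k(u_i/r_i)$ is necessarily positive. Relabel so that $r_1\ge\dots\ge r_N$. After multiplying all $u_i$ and $r_i$ by one factor, we may assume that $r_1\le1/s$ and that $r_1$ is smaller than all scales of earlier blocks.

Choose $n_s\ge2^{s+1}(1+Nt)$ with $n_sr_N^d\ge s$ and, for $s>1$, $n_s\ge2n_{s-1}$. Put $h_n=1$ for $n\le n_1$, and

$$h_{n_s+i}=r_{\min(i,N)}\qquad(1\le i\le n_{s+1}-n_s).$$

This sequence is nonincreasing and satisfies (2). Write $n=n_s$, and let $H_s$ be the event that all of the following hold for block $s$:

(i) the center occurs among the first $n$ observations;

(ii) at most $1/\varepsilon$ of the first $2n$ observations are satellites;

(iii) some satellite is absent from the first $2n$ observations.

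Condition (i) fails with probability at most $e^{-1}$. By Markov's inequality, (ii) fails with probability at most $2Nt\varepsilon=1/10$.

A given satellite is absent with probability $\pi=(1-t/n)^{2n}\ge16^{-t}$. Absences are pairwise negatively correlated, because $1-2t/n\le(1-t/n)^2$. The number of absent satellites therefore has mean $N\pi$ and variance at most $N\pi$. By Chebyshev's inequality, (iii) fails with probability at most $1/(N\pi)\le1/10$. Thus $P(H_s)\ge2/5$.

On $H_s$, let $i$ be an absent satellite. At sample size $n+i\le2n$ the bandwidth is $r_i$. If the center has occurred $\nu\ge1$ times by then, (16), (17) and (ii) give

$$m_{n+i}(x_i)\ge\frac{\nu\kappa_iy_s}{\nu\kappa_i+\kappa_i+\kappa_i}\ge\frac{y_s}3.$$

Consequently

$$\int m_{n+i}^p\,d\mu\ge\frac tn\Big(\frac{y_s}3\Big)^p=2^s3^{-p}.$$

With probability at least $2/5$, infinitely many of the $H_s$ occur. Then $\limsup_nI_{np}=\infty$, a contradiction. ∎

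## 3. Examples

All three criteria are unchanged if $k$ is multiplied by a function bounded away from 0 and $\infty$. Write $k^*=\sup k$.

**Kernels satisfying (3).** Suppose $k(u)\ge\beta>0$ for $\|u\|\le\rho$. Partition the support into finitely many sets of diameter at most $\rho$. A set containing $\nu$ of the points $u_i$ contributes at most $\nu k^*/(k^*+(\nu-1)\beta)\le k^*/\beta$ to the sum defining $\Gamma_1$. Hence $\Gamma_1<\infty$, and the theorem of Devroye and Wagner follows for all $p\ge1$.

Their hypotheses do not give almost sure convergence. Let $k$ be the indicator of $[-3,-2]\cup[-1,1]\cup[2,3]$, and take $u_i=10^i$, $r_i=u_i/2$. Then $k(u_i/r_i)=1$. On the other hand, $(u_i-u_j)/r_i$ lies in $[1.8,2)$ for $j<i$, and is at most $-18$ for $j>i$. So (B) fails.

**Unimodal kernels.** Let $k$ be bounded. Suppose there are $\beta>0$ and $b\ge1$ such that, for $0<t<\beta$, the set $\{k>t\}$ is convex, contains the closed ball of some radius $\rho_t>0$ about the origin, and is contained in the one of radius $b\rho_t$. Then (B) holds, by the following form of Stone's cone argument.

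Cover the unit sphere by $N-1$ sets of diameter at most $1/b$. If some $u_j=0$, there is nothing to prove. Otherwise two of the $N$ vectors, with $\|u_j\|\le\|u_i\|$, have directions within $1/b$ of each other. Put $v=u_i/r_i$, $w=u_j/r_i$ and $\theta=\|w\|/\|v\|$. Then

$$v-w=(1-\theta)v+\theta e,\qquad\text{where } e=v-w/\theta\text{ and }\|e\|\le\|v\|/b.$$

If $k(v)>t$ with $0<t<\beta$, then $\|e\|\le\rho_t$, and convexity gives $k(v-w)>t$. Therefore $k(v-w)\ge\min(k(v),\beta)\ge(\beta/k^*)k(v)$.

This covers all kernels in the first row of the table. Each of them also satisfies (4a).

**One-sided kernels.** The indicator of $[0,1]$ satisfies (B) with $N=2$ and $\varepsilon=1$. Indeed, the only nontrivial case is $0\le u_j\le u_i\le r_i$, and then $(u_i-u_j)/r_i\in[0,1]$. However, the points $u_i=i/N$ give $\Gamma_1\ge\sum_{i\le N}1/i$ for every $N$. This kernel is therefore strongly universally consistent for every $p>1$, but not universally consistent in mean for $p=1$.

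The indicator of the half ball $\{\|u\|\le1,\ u^{(1)}\ge0\}$ satisfies (A). Among sufficiently many of its points, two are within distance 1, and one of their two differences has a nonnegative first coordinate. For $d\ge2$ it violates (B): take $u_i=(1/i,10^i,0,\dots,0)$ and $r_i=2\cdot10^i$.

The indicator of $[0,1]^2$ violates (A): take $u_i=(i/N,1-i/N)$.

**The product Cauchy kernel.** Let $k(a,b)=(1+a^2)^{-1}(1+b^2)^{-1}$ and $u_i=(R^i,R^{N+1-i})$. As $R\to\infty$,

$$k(u_i-u_j)/k(u_i)\sim R^{-2|i-j|}\qquad(i\ne j).$$

So (A) fails. For every $p\ge1$ and every sequence satisfying (2), this smooth, symmetric, integrable kernel is inconsistent in mean for some distribution with $E|Y|^p<\infty$.

## 4. Strong Bayes risk consistency in discrimination

Suppose now that $Y$ is a label with finitely many possible values. A kernel rule $g_n$ assigns to $x$ a label $j$ that maximizes

$$p_{nj}(x)=\sum_iW_{ni}(x)\mathbf 1[Y_i=j].$$

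Let $L_n$ be its conditional probability of error given the data, and let $L^*$ be the Bayes probability of error. With $p_j(x)=P\{Y=j|X=x\}$, inequality (12) of Devroye and Wagner (1980) states that

$$0\le L_n-L^*\le2\sum_j\int|p_{nj}-p_j|\,d\mu.$$

Applying Lemma 7 to each indicator response gives the following result.

**THEOREM 3.** *If $\int k>0$ and* (A), *(2) and (4) hold, then $L_n\to L^*$ almost surely for every distribution of $(X,Y)$.*

Unlike the result of Devroye and Krzyżak (1989), this requires no lower bound on $k$ near the origin. For instance, a majority vote over a half ball is strongly Bayes risk consistent in every dimension. Since the responses here are bounded, (A) is no longer necessary: the product Cauchy kernel is covered by their theorem.
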